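# One Wasserstein Hamiltonian trajectory determines the whole energy functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for Wasserstein geometric flows recover an external potential and a translation-invariant pair interaction, under identifiability and source conditions that depend on the unknown energy. We remove these restrictions for Hamiltonian flows with pressure. We construct an explicit random initial density on the torus that does not depend on the energy. Almost surely, an arbitrarily short observation of the flow released from it determines the nonlocal energy among all analytic functionals, and the internal energy on the range of observed densities. On $n$-body kernels with frequencies at most $K$, the least singular value of the observation operator is at least $(nK)^{-Ln^2}$ for large $K$, and the order $n^2$ of the exponent is optimal. Consequently, a sufficiently smooth $n$-body kernel, a function of $nd$ variables, is recovered with Hölder stability from data in $d+1$ variables. The Hölder exponent can be made arbitrarily close to one. For gradient flows with analytic internal energy, Hölder stability fails already for $n=2$, along every positive classical trajectory.

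## 1. Introduction

Through Otto's metric, an energy on the space of probability densities generates both a dissipative and a conservative evolution. On the torus $\mathbb T^d$, consider

$$\mathcal F(\rho)=\int U(\rho(x))\,dx+\mathcal G(\rho),\tag{1.1}$$

where $U$ is an internal energy and $\mathcal G$ is a nonlocal functional with first variation $P[\rho]$. With $\Delta_\rho=\nabla\cdot(\rho\nabla)$, the two evolutions are the *Wasserstein gradient flow*

$$\partial_t\rho_t=\Delta_{\rho_t}\big(U'(\rho_t)+P[\rho_t]\big)\tag{1.2}$$

and the *Wasserstein Hamiltonian flow* [7]

$$\partial_{tt}\rho_t+\Gamma(\partial_t\rho_t,\partial_t\rho_t)=\Delta_{\rho_t}\big(U'(\rho_t)+P[\rho_t]\big),\tag{1.3}$$

where $\Gamma$ is the Christoffel symbol of the metric. The inverse problem is to find $\mathcal F$ from one trajectory $\{\rho_t\}_{t\in[0,T]}$.

Hu, Ortega and Yin [17] treat both flows when $U$ is known and $P[\rho]$ is an external potential plus a convolution. They show that these two components are identifiable exactly when every nonzero Fourier mode of $\rho_t$ varies in time, and they obtain convergence rates under a source condition. Neither hypothesis can be checked before the experiment, because the trajectory depends on the unknown. They leave open the choice of informative initial conditions.

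We solve this design problem for (1.3) with pressure, and for a much larger class of energies. The basic example is the $n$-body energy of a symmetric kernel $W$ on $(\mathbb T^d)^n$:

$$\mathcal G_W(\rho)=\frac1n\int W\rho^{\otimes n},\qquad P_W[\rho](x)=\int W(x,y)\,\rho^{\otimes(n-1)}(y)\,dy .$$

Since $\rho$ has unit mass, this includes all interactions of lower order. The model of [17] is the case $W(x,y)=V(x)+V(y)+W_0(x-y)$. Along a fixed trajectory, define the *observation operator*

$$A\psi(t,x)=\Delta_{\rho_t}P_\psi[\rho_t](x).$$

Let $\mathcal W_{n,K}$ be the space of real symmetric trigonometric polynomials on $(\mathbb T^d)^n$ with zero mean and frequencies in $[-K,K]^{nd}$. We measure the information in the trajectory by

$$\kappa(n,K)=\min_{0\ne\psi\in\mathcal W_{n,K}}\frac{\|A\psi\|_{L^2([0,T]\times\mathbb T^d)}}{\|\psi\|_{L^2}} .$$

Counting variables suggests that $A$ should have a large null space once $nd>d+1$. We show that for a suitable initial density, $\kappa(n,K)$ decays only polynomially in $K$, for every $n$.

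**Main results and structure of the paper.**

1. Section 2 defines the classes of energies and writes (1.3) as a compressible Euler system.

2. Section 3 constructs a random density $\rho_0$. It has any prescribed finite smoothness $\sigma\ge d+3$, is arbitrarily close in $C^\sigma$ to any given smooth positive density, and does not depend on $\mathcal F$. We prove that a polynomial in the low Fourier modes cannot be small along the trajectory from $\rho_0$ unless it is small on a whole ball (Theorem 3.5).

3. Section 4 shows that this trajectory determines the full Taylor series at $\rho_0$ of every smooth $\mathcal G$, and hence every analytic $\mathcal G$, up to a constant. It also determines $U''$ on the range of $\rho_0$ (Theorem 4.1). For all $n\geq 1$ and all large $K$,
$$\kappa(n,K)\ge (nK)^{-Ln^2},\qquad L=L(d,\sigma),$$
uniformly over bounded sets of nonlocal energies (Theorem 4.2). This gives polynomial rates for a kernel ridge estimator without a source condition, and Hölder stability of the nonlinear inverse problem (Theorem 4.4).

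4. Section 5 proves that $\kappa(n,K)\le C_nK^{2-d\lfloor n^2/4\rfloor}$ for every $C^1$ curve of densities, so the order $n^2$ is optimal (Theorem 5.1). For gradient flows, $\kappa(2,K)\le C\exp(-cK^{d/2})$ and stability is at best logarithmic (Theorem 5.2). Pressureless Hamiltonian flows with analytic kernels are exponentially ill-conditioned as well when $d\ge2$ (Proposition 5.3).

The mechanism is the following. A localized standing sound wave of high frequency is almost invisible to a smooth kernel. Its quadratic stress, however, has a nonzero spatial average that oscillates at twice the acoustic frequency, and this drives the low modes. Many such waves with nonresonant frequencies move the low modes independently of one another, before the unknown forces have time to interfere. The density $\rho_0$ contains one such family at each of infinitely many scales.

**Related work.** Convolution kernels in gradient flows are estimated in [5, 11, 20], and [11] analyzes the ill-posedness of that problem. The closest quantitative result is due to Nickl, Pavliotis and Ray [26]; see also [6]. They obtain polynomial rates for a convolution kernel in a McKean–Vlasov equation by assuming polynomial lower bounds on the Fourier coefficients of the initial density. That approach relies on translation invariance. Guan et al. [13] identify a potential and a constant diffusivity from any nonstationary flow without interaction. Second-order population dynamics are learned in [12, 27], and [27] notes that the available identifiability results do not cover its setting.

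Single-trajectory identification is studied in [4] for finite dictionaries and in [28] for finite-dimensional analytic systems. The latter shows that a first integral prevents a trajectory from being a set of uniqueness in phase space. We use only the projection of the trajectory to the density manifold, where this obstruction is absent. Liu, Qian and Zhang [22] recover analytic functionals on Wasserstein space in mean field control and games, from data over all initial measures. To our knowledge, neither general analytic energies nor Hölder stable many-body kernels have previously been recovered from a single density trajectory.

Several ideas come from elsewhere. Packing infinitely many probes into one measurement is known for the linear wave equation [16]. The use of nonlinear wave interaction in inverse problems was developed in [19]; see [29] for an inverse problem for the Euler equations. Our equation for the low modes is Lighthill's acoustic analogy [21], and the double-frequency effect of standing waves is the one in Longuet-Higgins's theory of microseisms [23]. Steering some modes through the quadratic interaction of others is familiar from [1], and the principle that a rough path determines the derivatives of a function along it is familiar from [10, 14]. Theorem 3.5 is in the spirit of polynomial inequalities on transcendental curves [8]. Section 5 uses dimension counting as in [25] and Angenent's parameter trick [2]. It extends to (1.2) a width estimate of He, Zhao and Zhong [15], who contrasted linear parabolic and hyperbolic trajectories.

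## 2. Wasserstein Hamiltonian flows with general energies

### 2.1 Energy functionals on the density manifold

We equip $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with its normalized measure, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2$ norms and products. The set of probability densities, with the $L^1$ topology, is $\mathcal P$. Let $E_K=\mathcal W_{1,K}$, and let $\Pi_K$ be the orthogonal projection onto $E_K$. Then

$$\|\partial^\alpha\varphi\|_\infty\le CK^{d/2+|\alpha|}\|\varphi\|,\qquad\varphi\in E_K.\tag{2.1}$$

Throughout, we fix an integer $\sigma\ge d+3$ and set $D=4\sigma+10$ and $q=D+d+3$.

**Definition 2.1 (Admissible internal energies).** A function $U\in C^\infty(0,\infty)$ is *admissible* if $U''>0$ and, when $d=1$, also $\rho U'''(\rho)\neq U''(\rho)$ for all $\rho>0$. Its pressure is $p=\rho U'-U$, so that $p'=\rho U''>0$.

This covers $\rho\log\rho$ and all powers $\rho^m$ with $m>1$, except $m=3$ in dimension one.

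**Definition 2.2 (Smooth and analytic functionals).** A functional $\mathcal G=\mathcal G^{(0)}:\mathcal P\to\mathbb R$ belongs to $\mathcal C^l_B$ if there are continuous maps $\mathcal G^{(k)}:\mathcal P\to C^l(\mathbb T^{kd})$, $1\le k\le l$, bounded in norm by $B$, such that

$$\mathcal G^{(k-1)}(\rho')-\mathcal G^{(k-1)}(\rho)=\int_0^1\!\!\int\mathcal G^{(k)}\big(\rho+\lambda(\rho'-\rho)\big)(\cdot,y)\,(\rho'-\rho)(y)\,dy\,d\lambda\tag{2.2}$$

for all $\rho,\rho'\in\mathcal P$. We set $P[\rho]=\mathcal G^{(1)}(\rho)$. The functional is *smooth* if one sequence $(\mathcal G^{(k)})_{k\ge1}$ serves for all $l$, with $B$ depending on $l$. It is *analytic* if it is smooth and its restriction to every closed segment in $\mathcal P$ is real analytic.

**Example 2.3.** If $W\in C^q$, then $\mathcal G_W\in\mathcal C^q_B$ with $B=n^q\|W\|_{C^q}$. If $W$ is smooth, then $\mathcal G_W$ is analytic, and so is any real analytic function of finitely many such energies. This includes neural networks with analytic activations applied to smooth moments of $\rho$.

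### 2.2 The flow and the observation equation

Define the velocity potential by $-\Delta_{\rho}\Phi=\partial_t\rho$, and let $m=\rho\nabla\Phi$ and $u=(\rho,m)$. Then $\Gamma(\partial_t\rho,\partial_t\rho)=-\nabla\cdot\nabla\cdot(\rho\nabla\Phi\otimes\nabla\Phi)$, and (1.3) becomes

$$\partial_t\rho+\nabla\cdot m=0,\qquad \partial_tm+\nabla\cdot S(u)=-\rho\nabla P[\rho],\qquad S(u)=\frac{m\otimes m}{\rho}+p(\rho)I.\tag{2.3}$$

We abbreviate the left-hand sides as $\mathcal Lu=\partial_tu+\sum_{a=1}^d\partial_aF_a(u)$. The Hessian of $|m|^2/(2\rho)+U(\rho)$ is a positive definite symmetrizer for $\mathcal L$. The usual energy estimate therefore gives, for $t\le 1$,

$$\|u(t)-u'(t)\|\le C\|u(0)-u'(0)\|+C\int_0^t\|\mathcal Lu-\mathcal Lu'\|\,dt'.\tag{2.4}$$

Here $u,u'$ are arbitrary $C^1$ functions with positive first components, and $C$ depends on their $C^1$ norms and on a lower bound for those components.

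The following standard fact is derived in Appendix A.1.

**Proposition 2.4 (Local well-posedness).** *Let $U$ be admissible and $B,M>0$. There are $T_0\in(0,1]$ and $C>0$ with the following property. If $\mathcal G\in\mathcal C^q_B$ and $\rho_0\in\mathcal P$ satisfies $\rho_0\ge1/M$ and $\|\rho_0\|_{H^\sigma}\le M$, then (2.3) has a unique classical solution on $[0,T_0]$ with $u(0)=(\rho_0,0)$. Its velocity is a gradient, $\rho\ge1/(2M)$, and*

$$\|u\|_{C^{\sigma-d}([0,T_0]\times\mathbb T^d)}\le C,\qquad\|u(t)\|_{H^k}\le C\|\rho_0\|_{H^k}\quad(\sigma\le k\le q-1).$$

When $\mathcal G=\mathcal G_W$, equation (1.3) reads $AW=f$, where

$$f=\partial_{tt}\rho-\nabla\cdot\nabla\cdot(\rho\nabla\Phi\otimes\nabla\Phi)-\Delta p(\rho)\tag{2.5}$$

is computed from $U$ and the density alone. Integration by parts and the Poincaré inequality give

$$\|\nabla\varphi\|\le(\min\rho)^{-1}\|\Delta_\rho\varphi\|.\tag{2.6}$$

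## 3. A universal initial density

### 3.1 Construction

Let $\mathcal E$ consist of the standard basis vectors of $\mathbb R^d$ and the normalized sums of two distinct ones. Let $X_l$ be the set of centers of the $2^{ld}$ dyadic cubes of side $2\pi2^{-l}$. These sets are pairwise disjoint. List the points of $X_1,X_2,\dots$, in this order, as $x_1,x_2,\dots$. Assign the directions in $\mathcal E$ cyclically to $X_1,X_2,\dots$, and let $\mathbf e_i$ be the direction of the set containing $x_i$.

The points of $X_1\cup\dots\cup X_l$ lie on the lattice $\pi2^{-l}\mathbb Z^d$, and every direction occurs among any $|\mathcal E|$ consecutive sets. It follows that:

- **(P1)** the points $x_1,\dots,x_J$ are at mutual distance at least $1/J$;
- **(P2)** for large $J$ and each $\mathbf e\in\mathcal E$, the set $\{x_i:i\le J,\ \mathbf e_i=\mathbf e\}$ is $C_dJ^{-1/d}$-dense.

Fix an even $\chi\in C_c^\infty(\mathbb R^d)$ supported in the unit ball, with $\int_{\mathbb R^d}\chi^2=(2\pi)^d$. Let $\xi_{ij}$ be independent and uniform on $[1,2]$. Choose an integer $R_1\geq2$ and let $R_{j+1}=R_j^{4d+10}$. At *level* $j$ we write

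$$R=R_j,\qquad N=R_{j+1},\qquad r=R^{-4},\qquad h=R/N,\qquad\varepsilon=N^{-\sigma-1},$$

$$\chi_i(x)=r^{-d/2}\chi\Big(\frac{x-x_i}r\Big),\qquad\theta_i(x)=N\xi_{ij}\,\mathbf e_i\cdot(x-x_i),\qquad g_j=\varepsilon\sum_{i=1}^R\frac1i\,\chi_i\sin\theta_i,$$

using local coordinates around $x_i$. By (P1), the summands of $g_j$ have disjoint supports. Each is odd about its center, so $g_j$ has zero mean. Since $r^{-d/2}\le N^{1/2}$,

$$\|g_j\|\le2\varepsilon,\qquad\|g_j\|_{C^k}\le C_kN^{k-\sigma-1/2}\quad(k\ge0).\tag{3.1}$$

**Definition 3.1 (The initial density).** Given a smooth positive $\rho_*\in\mathcal P$, take $R_1$ so large that $\sum_j\|g_j\|_{C^\sigma}\le\frac12\min\rho_*$ for all values of the $\xi_{ij}$, and set

$$\rho_0=\rho_*+\sum_{j\ge1}g_j .$$

By (3.1), $\rho_0\to\rho_*$ in $C^\sigma$ as $R_1\to\infty$. At level $j$ we split $\rho_0=\bar\rho_0+g_j+g_>$, where $\bar\rho_0=\rho_*+\sum_{l<j}g_l$. Then

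$$\|\bar\rho_0\|_{C^\sigma}\le C,\qquad\|\bar\rho_0\|_{C^k}\le C_kR^k,\qquad\|g_>\|\le C\varepsilon^3,\qquad\|g_j+g_>\|_\infty\le C/N.\tag{3.2}$$

In Sections 3 and 4, $U$ is admissible, $\mathcal G\in\mathcal C^q_B$, and $T\in(0,T_0]$ is arbitrary. We denote by $\rho_t$ the solution released at rest from $\rho_0$. Unless stated otherwise, constants and thresholds may depend on $d,\sigma,U,B,T$ and the data defining $\rho_0$, but not on $\mathcal G,j,K$ or $n$.

### 3.2 The motion of the low Fourier modes

At level $j$, let $c_i=p'(\bar\rho_0(x_i))^{1/2}$ be the local sound speed, and put

$$\tau_i=2c_i\xi_{ij},\qquad\mu=\varepsilon^2N^{-2}=N^{-2\sigma-4}.$$

The numbers $\tau_i$ are bounded above and below by positive constants. For $\mathbf e\in\mathcal E$ define

$$Q_{\mathbf e}\varphi=\frac{p''(\bar\rho_0)}2\,\Delta\varphi-\frac{p'(\bar\rho_0)}{\bar\rho_0}\,\partial_{\mathbf e}^2\varphi,$$

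and define $\ell_i\in E_K$ by

$$\langle\ell_i,\varphi\rangle=-\frac{Q_{\mathbf e_i}\varphi(x_i)}{4i^2\tau_i^2},\qquad\varphi\in E_K .$$

By (2.1), $\|\ell_i\|\le CK^{d+2}i^{-2}$. The next lemma is proved in Appendix A.2.

**Lemma 3.2 (Response of the low modes).** *For large $j$ and every $K\le R$, there is a polynomial $\gamma:\mathbb R\to E_K$ of degree at most $D$ such that*

$$\Big\|\Pi_K\rho_t-\gamma(t)-\mu\sum_{i=1}^R\ell_i\cos(N\tau_it)\Big\|\le C\mu\,\frac{K^{d+3}}R,\qquad0\le t\le h.$$

In this approximation, $\mathcal G$ enters only through $\gamma$. We will use nothing about $\gamma$ except its degree.

**Lemma 3.3 (Spanning).** *Let $K$ be large and $J_0:=K^{d(d+4)}\le R$. Every $y\in E_K$ can be written as $y=\sum_{i\le J_0}z_i\ell_i$ with $\sum_i|z_i|\le J_0^3\|y\|$.*

*Proof.* Let $\varphi\in E_K$ with $\|\varphi\|=1$. We first show that $\max_{\mathbf e}\|Q_{\mathbf e}\varphi\|_\infty\ge c>0$. If $d=1$, then $Q_{\mathbf e}\varphi=\frac12\big(\bar\rho_0U'''(\bar\rho_0)-U''(\bar\rho_0)\big)\varphi''$, and the claim follows from admissibility.

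If $d\ge2$, write $Q_{\mathbf e}\varphi=\mathbf e^\top H\mathbf e$, with $H=\frac12p''(\bar\rho_0)\Delta\varphi\,I-U''(\bar\rho_0)\nabla^2\varphi$. The entries of $H$ are bounded by $2\max_{\mathbf e\in\mathcal E}|\mathbf e^\top H\mathbf e|$. The trace-free part of $H$ is $-U''(\bar\rho_0)$ times that of $\nabla^2\varphi$. The latter has squared $L^2$ norm $(1-1/d)\|\Delta\varphi\|^2\ge1/2$, which proves the claim.

By (2.1) and (3.2), $Q_{\mathbf e}\varphi$ has Lipschitz constant at most $CK^{d+3}$. Since $J_0^{-1/d}=K^{-d-4}$, property (P2) gives, for large $K$, an index $i\le J_0$ with $|Q_{\mathbf e_i}\varphi(x_i)|\ge c/2$. Hence $\max_{i\le J_0}|\langle\ell_i,\varphi\rangle|\ge J_0^{-3}$ for large $K$. By separation of convex sets, the convex hull of $\{\pm\ell_i\}_{i\le J_0}$ contains the ball of radius $J_0^{-3}$. ∎

**Lemma 3.4 (Nonresonance).** *For each admissible $U$, the following holds almost surely for all large $j$. If $J,n\ge1$ satisfy $(2J+1)^n\le R^{1/16}$, then*

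$$\Big|\sum_{i\le J}\nu_i\tau_i\Big|\ge R^{-1/2}\qquad\text{for all }\nu\in\mathbb Z^J\text{ with }0<|\nu|_1\le2n.$$

*Proof.* There are at most $R^{1/8}$ such pairs $(J,n)$, and at most $(2J+1)^{2n}\le R^{1/8}$ vectors $\nu$ for each. The speeds $c_i$ depend only on the levels below $j$. Conditionally on those levels, the $\tau_i$ are independent with uniformly bounded densities. Each inequality thus fails with probability at most $CR^{-1/2}$. Since $\sum_jR_j^{-1/4}<\infty$, the Borel–Cantelli lemma applies. ∎

**For the rest of Sections 3 and 4 we fix a sample $(\xi_{ij})$ for which Lemma 3.4 holds.** This event has probability one and does not depend on $\mathcal G$, $B$ or $T$.

### 3.3 A norming inequality for polynomials

We use two classical facts [3]. Markov's inequality says that a polynomial $a$ of degree at most $n$ on an interval $I$ satisfies $\sup_I|a'|\le2n^2|I|^{-1}\sup_I|a|$. Chebyshev's inequality, applied on lines through the origin, says that a polynomial $G$ of degree at most $n$ on a normed space satisfies

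$$\sup_{|y|\le\lambda}|G(y)|\le(2\lambda)^n\sup_{|y|\le1}|G(y)|,\qquad\lambda\ge1.\tag{3.3}$$

**Theorem 3.5 (The trajectory is a norming set).** *Let $b=100d(d+4)$. There are $j_0$ and $K_0$ such that, whenever $j\ge j_0$, $K\ge K_0$, $n\ge1$ and $(nK)^{bn}\le R_j$, we have $h\le T$ and*

$$\sup_{y\in E_K,\ \|y\|\le N^{-2\sigma-5}}|G(\Pi_K\rho_0+y)|\le N\Big(\int_0^hG(\Pi_K\rho_t)^2\,dt\Big)^{1/2}\tag{3.4}$$

*for every real polynomial $G$ on $E_K$ of degree at most $n$.*

*Proof.* Let $J=n^3J_0^5$. For $K\geq3$, the choice of $b$ gives $(2J+1)^n\le R^{1/16}$. In particular, $K\le J_0\le J\le R$, $6^n\le R^{1/16}$ and $n\le\log R$. Put $z(t)=(\cos(N\tau_it))_{i\le J}$.

Consider real polynomials $Y(t,z)$ of degree at most $nD$ in $t$ and total degree at most $n$ in $z\in\mathbb R^J$. Set

$$\|Y\|_*^2=\frac1h\int_0^h\!\!\int_{\mathbb T^J}Y(t,\cos\omega)^2\,d\omega\,dt,\qquad[Y]^2=\frac1h\int_0^hY(t,z(t))^2\,dt,$$

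where the cosine acts componentwise.

*Step 1: the two quantities are comparable.* Expand

$$Y(t,\cos\omega)^2=\sum_{|\nu|_1\le2n}a_\nu(t)e^{\mathrm i\nu\cdot\omega}.$$

There are at most $R^{1/8}$ terms. Each $a_\nu$ is a polynomial of degree at most $2nD$, and $|a_\nu|\le a_0$. By Markov's inequality, $a_0$ is at least half its maximum on a subinterval of length $ch/n^2$. Hence $\sup_{[0,h]}a_0\le Cn^2\|Y\|_*^2$, and therefore

$$\sup_{|z|_\infty\le1}|Y(0,z)|\le CnR^{1/16}\|Y\|_*.\tag{3.5}$$

For $\nu\ne0$, integration by parts, Markov's inequality and Lemma 3.4 give

$$\Big|\frac1h\int_0^ha_\nu(t)e^{\mathrm iN(\nu\cdot\tau)t}dt\Big|\le\frac{2\sup|a_\nu|+h\sup|a_\nu'|}{R\,|\nu\cdot\tau|}\le Cn^4R^{-1/2}\|Y\|_*^2 .$$

Summing over $\nu$, we obtain for large $j$

$$\tfrac12\|Y\|_*^2\le[Y]^2\le\tfrac32\|Y\|_*^2.\tag{3.6}$$

A trigonometric polynomial of degree $n$ in one variable is bounded by $\sqrt{2n+1}$ times its $L^2$ norm. Combining this with Markov's inequality in the variable $z_i$ gives

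$$\|\partial_{z_i}Y\|_*\le2n^3\|Y\|_*.\tag{3.7}$$

*Step 2: absorbing the remainder.* Move the terms with $i>J$ in Lemma 3.2 into the remainder, which is then at most $C\mu K^{d+3}/J$. By Lemma 3.3,

$$\Pi_K\rho_t=\gamma(t)+\mu\sum_{i\le J}\big(z_i(t)+\zeta_i(t)\big)\ell_i,\tag{3.8}$$

where $\zeta_i=0$ for $i>J_0$ and $|\zeta_i|\le CK^{d+3}J_0^3/J$. Since $J_0\ge K^{d+4}$, for large $K$ we have $|\zeta_i|\le\zeta_*:=1/(8n^3J_0)$.

Now take $Y(t,z)=G\big(\gamma(t)+\mu\sum_{i\le J}z_i\ell_i\big)$. Taylor's formula in $z$ gives

$$|G(\Pi_K\rho_t)-Y(t,z(t))|\le\sum_{0\ne\alpha\in\mathbb N_0^{J_0}}\frac{\zeta_*^{|\alpha|}}{\alpha!}\,|\partial_z^\alpha Y(t,z(t))| .$$

By (3.6) and (3.7), the quadratic mean of the right-hand side over $[0,h]$ is at most

$$\sqrt{3/2}\,\big(e^{2n^3J_0\zeta_*}-1\big)\|Y\|_*=\sqrt{3/2}\,(e^{1/4}-1)\|Y\|_*\le0.35\,\|Y\|_* .$$

On the other hand, $[Y]\ge0.7\,\|Y\|_*$. Consequently,

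$$\|Y\|_*\le3h^{-1/2}\Big(\int_0^hG(\Pi_K\rho_t)^2dt\Big)^{1/2}.\tag{3.9}$$

*Step 3: passing to the ball.* Let $\|y\|\le N^{-2\sigma-5}=\mu/N$. Since $J_0^3\le N$, Lemma 3.3 and (3.8) at $t=0$ show that $G(\Pi_K\rho_0+y)=Y(0,z)$ for some $z$ with $|z|_\infty\le3$. By (3.3), (3.5) and (3.9), inequality (3.4) holds with constant $C6^nnR^{1/16}h^{-1/2}$. This is at most $N$ for large $j$. ∎

## 4. Identifiability and error bounds for the estimator

### 4.1 Identifiability of the energy functional

**Theorem 4.1 (Identifiability from one trajectory).** *Let $\mathcal G$ be smooth. Suppose that $\{\rho_t\}_{t\in[0,T]}$ also solves (1.3) for some $\widetilde U\in C^\infty(0,\infty)$ and some smooth $\widetilde{\mathcal G}$. Put $\mathcal D=\mathcal G-\widetilde{\mathcal G}$. Then:*

*(i) $U''=\widetilde U''$ on the range of $\rho_0$.*

*(ii) For every $\rho'\in\mathcal P$, all derivatives of positive order of $\lambda\mapsto\mathcal D(\rho_0+\lambda(\rho'-\rho_0))$ vanish at $\lambda=0$.*

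*(iii) If $\mathcal G$ and $\widetilde{\mathcal G}$ are analytic, then $\mathcal D$ is constant on all of $\mathcal P$, and $U''=\widetilde U''$ on the range of the whole trajectory.*

*Proof.* Constants in this proof may depend on both energies and on $n$, but not on $j$. Let $Z=U''-\widetilde U''$. Subtracting the two equations and using (2.6), we get

$$Z(\rho_t)\nabla\rho_t+\nabla\mathcal D^{(1)}(\rho_t)=0,\qquad0\le t\le T.\tag{4.1}$$

(i) We claim that $\rho_0$ is not $C^\infty$ on any nonempty open set. Otherwise, fix a point $x_i$ in such a set and test against the level-$j$ function $\chi_i\sin\theta_i$. By repeated integration by parts and (3.2), its products with $\rho_0$ and with $\bar\rho_0$ are $O(N^{-k})$ for every $k$, as $j\to\infty$. Its product with $g_>$ is $O(\varepsilon^3)$. Its product with $g_j$ is $\varepsilon i^{-1}(\frac12+o(1))$. This contradicts $\rho_0=\bar\rho_0+g_j+g_>$.

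By (4.1), $(U'-\widetilde U')(\rho_0)$ is smooth. If $Z(\rho_0(x))\ne0$, the inverse function theorem would make $\rho_0$ smooth near $x$. This proves (i).

(ii) The range of $\rho_0$ is a nondegenerate compact interval, so $Z$ vanishes on it to infinite order. Fix $x$ and a coordinate $a$, and consider the smooth functional $\Psi(\rho')=\partial_a\mathcal D^{(1)}(\rho')(x)$. Since $\|\rho_t-\rho_0\|_\infty\le Ct$, equation (4.1) gives $\Psi(\rho_t)=O(t^k)$ for every $k$. Let

$$\Psi_k(\varphi)=\frac1{k!}\big\langle\Psi^{(k)}(\rho_0),\varphi^{\otimes k}\big\rangle,\qquad k\ge0 .$$

Fix $n\geq1$. At level $j$, take

$$K=\lfloor R^{1/(bn)}/n\rfloor,\qquad G(y)=\sum_{k\le n}\Psi_k(y-\Pi_K\rho_0).$$

Taylor's formula gives $\Psi(\rho_t)=\sum_{k\le n}\Psi_k(\rho_t-\rho_0)+O(t^{n+1})$. The function $\rho_t-\rho_0$ has zero mean and the kernels $\Psi^{(k)}(\rho_0)$ are smooth. Replacing $\rho_t-\rho_0$ by its projection onto $E_K$ therefore costs $O(K^{-s})$ for every $s$, which is smaller than any power of $1/N$. As $h\le N^{-1/2}$, we conclude that $|G(\Pi_K\rho_t)|\le CN^{-n/2}$ on $[0,h]$.

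Let $\varphi$ be a trigonometric polynomial with zero mean and unit norm. For large $j$, Theorem 3.5 gives

$$\Big|\sum_{k\le n}\lambda^k\Psi_k(\varphi)\Big|\le CN^{1-n/2}\qquad\text{for }|\lambda|\le N^{-2\sigma-5}.$$

Hence $|\Psi_k(\varphi)|\le CN^{(2\sigma+5)k+1-n/2}$ for $k\le n$. Given $k$, choose $n$ so that the exponent is negative, and let $j\to\infty$. This yields $\Psi_k(\varphi)=0$, and by density the same holds for all $\varphi\in L^1$ with zero mean.

Since $x$ and $a$ were arbitrary, the function $x\mapsto\langle\mathcal D^{(k+1)}(\rho_0)(x,\cdot),\varphi^{\otimes k}\rangle$ is constant. Its integral against $\varphi$ is therefore zero. Taking $\varphi=\rho'-\rho_0$ proves (ii).

(iii) By (ii) and analyticity, $\mathcal D(\rho')=\mathcal D(\rho_0)$ for all $\rho'$. Then $\nabla\mathcal D^{(1)}=0$ by (2.2), and (4.1) shows that $U'-\widetilde U'$ is constant on the range of each $\rho_t$. These ranges are intervals containing $1$, so it is constant on their union. ∎

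Some hypothesis like analyticity is needed in (iii), because a smooth functional can be modified away from the trajectory. Likewise, the values of $U$ outside the observed range have no effect on the data.

### 4.2 Coercivity of the observation operator

**Theorem 4.2 (Polynomial coercivity).** *Let $L=(2\sigma+8)(4d+10)^2b$. There is $K_1$ such that, for every $\mathcal G\in\mathcal C_B^q$,*

$$\kappa(n,K)\ge(nK)^{-Ln^2}\qquad\text{for all }n\ge1,\ K\ge K_1 .$$

*Proof.* Take $K_1>\max\{K_0,R_{j_0}\}$, and let $j$ be the first level with $R_j\ge(nK)^{bn}$. Then $j>j_0$, and minimality gives

$$N=R_{j-1}^{(4d+10)^2}\le(nK)^{(4d+10)^2bn}.\tag{4.2}$$

Let $\psi\in\mathcal W_{n,K}$, and fix $x$ and a coordinate $a$. The function $G(y)=\partial_aP_\psi[1+y](x)$ is a polynomial on $E_K$ of degree less than $n$. For every probability measure $\rho'$, we have $G(\Pi_K\rho')=\partial_aP_\psi[\rho'](x)$ and

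$$\|\Pi_K\rho'-\Pi_K\rho_0\|\le2(2K+1)^{d/2}\le N/2.$$

By (3.3) and Theorem 3.5,

$$|\partial_aP_\psi[\rho'](x)|\le N^{(2\sigma+6)n+1}\Big(\int_0^T|\partial_aP_\psi[\rho_t](x)|^2dt\Big)^{1/2}.\tag{4.3}$$

We recover $\psi$ by polarization. Let $k=n-1\geq1$. For $\emptyset\ne I\subset\{1,\dots,k\}$, let $\rho_I$ be the empirical measure of $(y_l)_{l\in I}$. Then

$$\partial_{x_a}\psi(x,y_1,\dots,y_k)=\frac1{k!}\sum_{I}(-1)^{k-|I|}|I|^k\,\partial_aP_\psi[\rho_I](x).$$

Thus $|\partial_{x_a}\psi(x,y)|$ is at most $(2e)^n$ times the right-hand side of (4.3). For $n=1$ this is immediate.

Square this bound, sum over $a$, and integrate in $(x,y)$. By symmetry and the Poincaré inequality, $\|\psi\|^2\le n\|\nabla_x\psi\|^2$. Using (2.6), and enlarging $K_1$ if necessary, we obtain

$$\|\psi\|\le C\sqrt n\,(2e)^nN^{(2\sigma+6)n+1}\|A\psi\|\le N^{(2\sigma+8)n}\|A\psi\| .$$

The result follows from (4.2). ∎

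In particular, the identifiability criterion of [17] holds quantitatively, for all sufficiently smooth potentials at once.

**Corollary 4.3 (Every Fourier mode is excited).** *For every $\mathcal G\in\mathcal C^q_B$ and every $k\in\mathbb Z^d\setminus\{0\}$,*

$$\sup_{t\le T}|\widehat\rho_t(k)-\widehat\rho_0(k)|\ge c|k|^{-L}.$$

*Proof.* Take $n=1$, $K=\max\{K_1,|k|_\infty\}$, and $j$ as in (4.2). Apply (3.4) to $G(y)=\langle y-\Pi_K\rho_0,\cos(k\cdot x)\rangle$. ∎

### 4.3 The reconstruction error

As in [17], we now take $U$ as known. Fix $n$ and $s>Ln^2+2$. Let $\mathcal H_n^s$ be the space of symmetric functions in $H^s(\mathbb T^{nd})$ with zero mean. Since $s>q+nd/2$, this is a reproducing kernel Hilbert space embedded in $C^q$. The kernels with $\|W\|_{H^s}\le M$ therefore give energies in one class $\mathcal C^q_B$.

Suppose that the data provide a curve of probability densities $\rho^\delta$ with

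$$\|\rho^\delta-\rho\|_{C^2([0,T]\times\mathbb T^d)}\le\delta .$$

Define $A^\delta$ and $f^\delta$ by substituting $\rho^\delta$ for $\rho$ in $A$ and in (2.5), including in the equation for $\Phi$. The kernel ridge estimator is

$$\widehat W=\operatorname*{arg\,min}_{\psi\in\mathcal H^s_n}\ \|A^\delta\psi-f^\delta\|^2+\delta^2\|\psi\|_{H^s}^2 .$$

**Theorem 4.4 (Reconstruction error and Hölder stability).** *Let $\vartheta=1-Ln^2/(s-2)$ and $M>0$. There are $C,\delta_0>0$, depending also on $n,s,M$, such that the following holds for all $W,\widetilde W\in\mathcal H_n^s$ of norm at most $M$.*

*(i) If $\rho$ is generated by $W$ and $0<\delta\le\delta_0$, then $\|\widehat W-W\|\le C\delta^\vartheta$.*

*(ii) The trajectories $\rho,\widetilde\rho$ generated from $\rho_0$ by $W,\widetilde W$ satisfy*

$$\|W-\widetilde W\|_{L^2(\mathbb T^{nd})}\le C\,\|\rho-\widetilde\rho\|_{L^\infty([0,T]\times\mathbb T^d)}^{\,\vartheta\,(1-2/(\sigma-d))}.$$

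Choosing first $\sigma$ and then $s$ large brings the exponent in (ii) arbitrarily close to one.

*Proof.* The Cauchy–Schwarz inequality gives

$$\|A\psi\|\le C\|\psi\|_{H^2},\qquad\|(A^\delta-A)\psi\|\le C\delta\|\psi\|_{H^2}.$$

By elliptic regularity, $\Delta_{\rho_t}$ is an isomorphism between the zero-mean subspaces of the Sobolev spaces $W^{3,d+1}$ and $W^{1,d+1}$, with uniformly bounded inverse. This operator is a bounded linear function of $\rho_t\in C^2$. Hence $\Phi^\delta_t-\Phi_t=O(\delta)$ in $W^{3,d+1}$ for small $\delta$. Since $W^{2,d+1}$ is an algebra, $\|f^\delta-f\|\le C\delta$.

Apply Theorem 4.2 to the Fourier truncation of $\psi\in\mathcal H_n^s$. The remainder has $H^2$ norm at most $K^{2-s}\|\psi\|_{H^s}$, so

$$\|\psi\|\le CK^{Ln^2}\big(\|A\psi\|+K^{2-s}\|\psi\|_{H^s}\big),\qquad K\ge K_1 .$$

Taking $K=\lceil\delta^{-1/(s-2)}\rceil$ shows that, for small $\delta$,

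$$\|\psi\|_{H^s}\le C\ \text{ and }\ \|A\psi\|\le C\delta\quad\Longrightarrow\quad\|\psi\|\le C'\delta^\vartheta.\tag{4.4}$$

(i) Since $AW=f$, the loss at $\psi=W$ is at most $C\delta^2$. Thus $\|\widehat W\|_{H^s}\le C$ and $\|A^\delta\widehat W-f^\delta\|\le C\delta$. It follows that $\|A(\widehat W-W)\|\le C\delta$, and (4.4) applies.

(ii) Take $\rho^\delta=\widetilde\rho$ and any $\delta>\|\rho-\widetilde\rho\|_{C^2}$. Then $A^\delta\widetilde W=f^\delta$, so

$$A(W-\widetilde W)=f-f^\delta+(A^\delta-A)\widetilde W.$$

By (4.4), $\|W-\widetilde W\|\le C\delta^\vartheta$ when $\delta\le\delta_0$. For larger $\delta$ this bound is trivial. Both trajectories are bounded in $C^{\sigma-d}$, so interpolation gives $\|\rho-\widetilde\rho\|_{C^2}\le C\|\rho-\widetilde\rho\|_\infty^{1-2/(\sigma-d)}$. ∎

**Remark 4.5 (Mesh data).** Suppose that $\rho$ is measured on a uniform space–time mesh of spacing $\mathsf h$, with errors at most $\eta$. A spline quasi-interpolant of sufficiently high order, corrected to have unit mass, gives $\delta\le C(\mathsf h^{\sigma-d-2}+\eta\,\mathsf h^{-2})$. Theorem 4.4 then yields polynomial rates in the mesh size and the noise level, from density observations alone.

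## 5. Optimality and comparison with gradient flows

In this section the initial density is arbitrary, and constants may depend on the trajectory.

### 5.1 An upper bound for all trajectories

**Theorem 5.1 (Optimal order of the exponent).** *Let $\rho\in C^1([0,T]\times\mathbb T^d)$ be any curve of probability densities, and let $n\ge2$. For large $K$,*

$$\kappa(n,K)\le C_nK^{2-d\lfloor n^2/4\rfloor}.$$

*Proof.* Let $k=\lfloor n/2\rfloor$, $m=(2K+1)^d$ and $M=\lfloor m^{n-k}/(2\,n!)\rfloor$, and put $t_l=lT/M$. Impose on $\psi\in\mathcal W_{n,K}$ the conditions

$$\int\psi(x_1,\dots,x_k,y)\,\rho_{t_l}^{\otimes(n-k)}(y)\,dy=0\qquad\text{for all }x_1,\dots,x_k\text{ and }1\le l\le M.$$

These are at most $Mm^k\le m^n/(2\,n!)$ linear conditions, whereas $\dim\mathcal W_{n,K}\ge m^n/n!-1$. So there is a solution with $\|\psi\|=1$.

Given $t$, choose $l$ with $\|\rho_t-\rho_{t_l}\|\le C/M$, and expand $P_\psi[\rho_t]$ around $\rho_{t_l}$. The terms with at least $n-k$ factors $\rho_{t_l}$ vanish. The others contain at least $k$ factors $\rho_t-\rho_{t_l}$. Hence $\|P_\psi[\rho_t]\|\le C_nM^{-k}$ and $\|A\psi\|\le C_nK^2M^{-k}$. Finally, $k(n-k)=\lfloor n^2/4\rfloor$. ∎

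The same proof applies to any fixed finite number of curves. Up to a constant factor in the exponent, the single experiment of Definition 3.1 is therefore as informative as any finite collection of such experiments. The finite smoothness of $\rho_0$ is also unavoidable. Along a $C^\infty$ trajectory, the kernel $\cos(Kx_1)\cos(Ky_1)$ shows that $\kappa(2,K)$ decays faster than every power of $K$.

### 5.2 Wasserstein gradient flows

**Theorem 5.2 (Exponential instability).** *Let $U$ be real analytic with $U''>0$, let $W$ be a smooth two-body kernel, and let $\alpha\in(0,1)$. Let $\rho$ be any positive solution of (1.2) in the parabolic Hölder space $\mathcal X=C^{1+\alpha/2,2+\alpha}([0,T]\times\mathbb T^d)$. Then*

$$\kappa(2,K)\le C\exp(-cK^{d/2}).$$

*Moreover, for every $s>d+3$ and all large $K$, there is a two-body kernel $W_K$ whose gradient flow $\rho^K$ with the same initial density satisfies*

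$$\|W_K-W\|_{H^s}\le C,\qquad\|W_K-W\|=K^{-s},\qquad\|\rho^K-\rho\|_{\mathcal X}\le C\exp(-cK^{d/2}).$$

Thus data of accuracy $\delta$ cannot determine $W$ in an $H^s$ ball around it more precisely than a constant times $|\log\delta|^{-2s/d}$.

*Proof.* Let $\mathcal Y=C^{\alpha/2,\alpha}([0,T]\times\mathbb T^d)$. The map

$$\Xi(\lambda,\psi,v)=\big(\partial_tv-\lambda\Delta p(v)-\lambda\nabla\cdot(v\nabla P_{W+\psi}[v]),\ v(0)-\rho_0\big)$$

is real analytic from a neighborhood of $(1,0,\rho)$ in $\mathbb R\times C^3(\mathbb T^{2d})\times\mathcal X$ to $\mathcal Y\times C^{2+\alpha}$.

Consider its derivative in $v$ at that point. The local part is uniformly parabolic, and hence an isomorphism by Schauder theory. The remaining term $z\mapsto-\nabla\cdot(\rho\nabla P_W[z])$ is bounded on $\mathcal Y$, so it is compact from $\mathcal X$ to $\mathcal Y$. The full derivative is injective by the $L^2$ energy estimate, and is therefore an isomorphism. The analytic implicit function theorem [9, §15] gives a solution $v(\lambda,\psi)$ of $\Xi=0$, analytic near $(1,0)$, with

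$$\|v(1,\psi)-\rho\|_{\mathcal X}\le C\|\Xi(1,\psi,\rho)\|=C\|A\psi\|_{\mathcal Y}.\tag{5.1}$$

By uniqueness of positive classical solutions, $v(\lambda,0)(t)=\rho_{\lambda t}$ for $\lambda\le1$ near $1$. Hence there are $\lambda_0\in(0,1)$ and $v_k\in\mathcal X$ such that, for all $m\ge 1$,

$$\Big\|\rho_{\lambda t}-\sum_{k<m}(\lambda-1)^kv_k(t)\Big\|\le C2^{-m},\qquad\lambda\in[\lambda_0,1],\ t\in[0,T].$$

Use this with $t=\lambda_0^lT$ for $0\le l<m$, and approximate $\rho_t$ by $\rho_0$ on $[0,\lambda_0^mT]$. The whole trajectory then lies within $Ce^{-cm}$ of a subspace of $L^2$ of dimension at most $m^2+1$.

For $m=\lfloor K^{d/2}\rfloor$ and $K\geq2$, this dimension is less than $\dim E_K$. There is thus a unit vector $\varphi\in E_K$ with

$$\sup_{t\le T}|\langle\varphi,\rho_t\rangle|\le C\exp(-cK^{d/2}).$$

Since $A(\varphi\otimes\varphi)=\langle\varphi,\rho_t\rangle\Delta_{\rho_t}\varphi$, the bound on $\kappa(2,K)$ follows after decreasing $c$.

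The function $t\mapsto\langle\varphi,\rho_t\rangle$ is Lipschitz, uniformly in $K$. By interpolation and (2.1), $\|A(\varphi\otimes\varphi)\|_{\mathcal Y}$ obeys a bound of the same form. Let $\psi=K^{-s}\varphi\otimes\varphi$ and $W_K=W+\psi$. Then $\|\psi\|_{H^s}\le C$ and $\|\psi\|_{C^3}\le CK^{d+3-s}\to0$, so (5.1) applies for large $K$. ∎

### 5.3 Hamiltonian flows without pressure

The assumption $U''>0$ in Theorem 4.2 cannot be dropped.

**Proposition 5.3.** *Let $d\ge2$ and $U=0$, and let $W$ be a real analytic two-body kernel. Along every $C^1$ solution of (2.3) with positive density, $\kappa(2,K)\le C\exp(-cK^d)$.*

*Proof.* The flow map $X_t$ of the velocity field satisfies

$$\ddot X_t(x)=-\int\nabla_xW\big(X_t(x),X_t(y)\big)\rho_0(y)\,dy .$$

This is an analytic ordinary differential equation for the displacement in $C(\mathbb T^d;\mathbb R^d)$. Its solution therefore has a bounded holomorphic extension to a complex neighborhood of $[0,T]$. Since $\widehat\rho_t(k)=\int e^{-\mathrm ik\cdot X_t}\rho_0$, the curve $\Pi_K\rho_t$ extends to the same neighborhood with norm at most $e^{CK}$.

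Cover $[0,T]$ by $M$ short intervals, with $M$ independent of $K$, and keep $m$ terms of the Taylor series on each. The curve then lies within $e^{CK}2^{1-m}$ of a space of dimension at most $Mm$. Take $m=\lfloor K^d/M\rfloor$ and a unit vector $\varphi\in E_K$ orthogonal to that space. Testing $A$ on $\varphi\otimes\varphi$ gives the claim. ∎

## 6. Conclusion

For Wasserstein Hamiltonian flows with pressure, one initial density, chosen without knowledge of the energy, makes every analytic nonlocal energy identifiable. It also makes every sufficiently smooth $n$-body kernel recoverable at a polynomial rate, so ordinary Sobolev regularity can replace the source condition. Gradient flows lead to the same observation operator, yet their trajectories carry exponentially less information about general interactions.

These results concern the torus and a designed initial density observed from time zero. The constant $L$ is large, and we claim optimality only for the order $n^2$ of the exponent. It remains open whether polynomial coercivity holds in later time windows, for Gaussian random initial densities, or when the internal energy is the Fisher information.

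## Appendix A. Proofs of the technical results

### A.1 Proof of Proposition 2.4

First replace $-\nabla P[\rho]$ by a prescribed field $\mathbf g\in C([0,1];H^{q-1})$ of norm at most $CB$. We use the local existence theorem for symmetrizable hyperbolic systems [18], [24, Chapter 2]. It states that, for $\sigma>d/2+1$ and data in $H^\sigma$ with values in a compact subset of $\{\rho>0\}$, there is a unique solution in $C([0,T_0];H^\sigma)\cap C^1([0,T_0];H^{\sigma-1})$. The time $T_0$ and the norm of the solution are controlled by the compact set and by the norms of the data and of $\mathbf g$. The accompanying energy estimates give $\|u(t)\|_{H^k}\le C\|u(0)\|_{H^k}$ for $\sigma\le k\le q-1$. Here $C$ depends only on the $C^1$ norm of $u$, the lower bound for $\rho$, and the norm of $\mathbf g$. After decreasing $T_0$, we have $\rho\ge1/(2M)$.

By (2.2), $\|P[\rho]-P[\rho']\|_{C^q}\le B\|\rho-\rho'\|$. Together with (2.4), this makes $\mathbf g\mapsto-\nabla P[\rho]$ a contraction for small $T_0$. Its fixed point solves (2.3), and (2.4) gives uniqueness. By Kelvin's theorem, the circulation of the velocity along every closed curve remains zero, so the velocity is a gradient.

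Spatial derivatives up to order $\sigma-d$ are bounded by Sobolev embedding. Time derivatives are then bounded inductively by differentiating (2.3), using the following consequence of (2.2):

$$\frac d{dt}\mathcal G^{(k)}(\rho_t)=\int\mathcal G^{(k+1)}(\rho_t)(\cdot,y)\,\partial_t\rho_t(y)\,dy.\tag{A.1}$$

This completes the proof. ∎

### A.2 Proof of Lemma 3.2

All estimates are for $0\le t\le h$ and large $j$. Put $\Lambda=R^{d+4}$. Since $N=R^{4d+10}$,

$$\Lambda/N\le\Lambda h\le N^{-1/2}\le R^{-3},\qquad h\le r,\qquad r^{-1}\le\min\{\Lambda,\,rN\}.$$

**Step 1: the background flow.** Let $\bar u=(\bar\rho,\bar m)$ solve (2.3) with data $(\bar\rho_0,0)$. By Proposition 2.4, $u$ and $\bar u$ are bounded in $C^1$, uniformly in $j$. By the same proposition, (3.2) and Sobolev embedding,

$$\|\partial_x^\alpha\bar u\|_\infty\le CR^{|\alpha|+d}\le C\Lambda^{|\alpha|},\qquad1\le|\alpha|\le D+1 .$$

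Differentiate (2.3), use (A.1), and argue by induction on the number of time derivatives. Each resulting term is a bounded multilinear expression in derivatives of $\bar u$ whose orders sum to at most $|\alpha|$. Therefore

$$\|\partial_{t,x}^\alpha\bar u\|_\infty\le C\Lambda^{|\alpha|},\qquad|\alpha|\le D+1.\tag{A.2}$$

In particular, $\bar\rho_t$ differs from its Taylor polynomial of degree $D$ at $t=0$ by at most

$$C(\Lambda h)^{D+1}\le C\mu/N.\tag{A.3}$$

**Step 2: approximation by standing waves.** Let $w=u-\bar u$ and

$$\Sigma=\rho\nabla P[\rho]-\bar\rho\nabla P[\bar\rho]=(\rho-\bar\rho)\nabla P[\rho]+\bar\rho\,\nabla\big(P[\rho]-P[\bar\rho]\big).$$

Then $\mathcal Lu-\mathcal L\bar u=-(0,\Sigma)$ and $\|\Sigma\|\le C\|w\|$. From (2.4), Grönwall's inequality, (3.2) and the $C^1$ bounds, we obtain

$$\|w\|+\|\Sigma\|\le C\varepsilon,\qquad\|w\|_\infty\le Ch.\tag{A.4}$$

Define

$$\widetilde w=\varepsilon\sum_{i=1}^R\frac{\chi_i}i\Big(\sin\theta_i\,\cos\frac{N\tau_it}2,\ -c_i\mathbf e_i\cos\theta_i\,\sin\frac{N\tau_it}2\Big).$$

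It satisfies $\|\widetilde w\|\le C\varepsilon$, $\|\nabla\widetilde w\|\le CN\varepsilon$, $\|\widetilde w\|_\infty\le C/N$ and $\|\widetilde w\|_{C^1}\le C$. Let $u_i=(\bar\rho_0(x_i),0)$. On the support of $\chi_i$ we have $|\bar u-u_i|\le Cr$, and

$$\begin{aligned}\mathcal L(\bar u+\widetilde w)-\mathcal L\bar u={}&\Big[\partial_t\widetilde w+\sum_aF_a'(u_i)\partial_a\widetilde w\Big]+\sum_a\big(F_a'(\bar u+\widetilde w)-F_a'(u_i)\big)\partial_a\widetilde w\\&+\sum_a\big(F_a'(\bar u+\widetilde w)-F_a'(\bar u)\big)\partial_a\bar u .\end{aligned}$$

Outside these supports the difference vanishes. The operator in brackets is the linear acoustic system with speed $c_i$. It annihilates the plane wave multiplying $\chi_i$, so only derivatives of $\chi_i$ remain.

On the whole torus, the three terms therefore have $L^2$ norms at most $C\varepsilon/r$, $C\varepsilon rN$ and $C\varepsilon$. Apply (2.4) to $u$ and $\bar u+\widetilde w$, whose initial values differ by $(g_>,0)$. This gives

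$$\|w-\widetilde w\|\le C\varepsilon^3+Ch\varepsilon rN\le C\varepsilon R^{-3}.\tag{A.5}$$

**Step 3: terms linear in $w$ are negligible.** For $0\le k\le k_0:=2\sigma+3$, let $\mathcal B_k$ be the set of vector-valued test functions $\phi$ with $\|\partial^\alpha\phi\|_\infty\le\Lambda^{|\alpha|}$ for $|\alpha|\le k$. Define

$$\mathfrak m_k=\sup_{t\le h}\ \sup_{\phi\in\mathcal B_k}|\langle w(t),\phi\rangle| .$$

These numbers are nonincreasing in $k$, and $\mathfrak m_0\le C\varepsilon$. Since $k_0+1\le q$, formula (2.2) gives $\|\nabla(P[\rho]-P[\bar\rho])\|_\infty\le C\mathfrak m_k$. Also, $\nabla P[\rho]$ is bounded in $C^k$. Hence

$$|\langle\Sigma,\phi\rangle|\le C\mathfrak m_k,\qquad\phi\in\mathcal B_k.\tag{A.6}$$

Let $k\ge1$ and $\phi\in\mathcal B_k$. Integrate by parts $k$ times in the direction $\mathbf e_i$ on the support of each $\chi_i$. Since $Rr^{d/2}\le1$, this gives

$$|\langle w(0),\phi\rangle|\le C\varepsilon(\Lambda/N)^k+C\varepsilon^3 .$$

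Next,

$$\frac d{dt}\langle w,\phi\rangle=\sum_a\langle F_a(u)-F_a(\bar u),\partial_a\phi\rangle-\langle(0,\Sigma),\phi\rangle .$$

Here $F_a(u)-F_a(\bar u)=F_a'(\bar u)w+O(|w|^2)$, and $F_a'(\bar u)^\top\partial_a\phi\in C\Lambda\,\mathcal B_{k-1}$ by (A.2). The derivative is thus bounded by $C\Lambda(\mathfrak m_{k-1}+\varepsilon^2)$. Integrating in time, we find

$$\mathfrak m_k\le C\varepsilon N^{-k/2}+CN^{-1/2}(\mathfrak m_{k-1}+\varepsilon^2).$$

By induction, $\mathfrak m_k\le C(\varepsilon N^{-k/2}+\varepsilon^2N^{-1/2})$. As $N^{-k_0/2}=\varepsilon N^{-1/2}$,

$$\mathfrak m_{k_0}\le C\varepsilon^2R^{-3}.\tag{A.7}$$

**Step 4: the quadratic stress.** Let $\varphi\in E_K$ with $\|\varphi\|=1$, and let $y(t)=\langle\rho_t-\bar\rho_t,\varphi\rangle$. By (2.3),

$$y''=\langle S(u)-S(\bar u),\nabla^2\varphi\rangle-\langle\Sigma,\nabla\varphi\rangle .$$

Expand $S(u)-S(\bar u)=S'(\bar u)w+\frac12S''(\bar u)[w,w]+O(|w|^3)$. In view of (2.1) and $K\le\Lambda$, each of the following operations changes $y''$ by $O(\varepsilon^2K^{d+3}R^{-3})$:

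- dropping $S'(\bar u)w$ and $\Sigma$, by (A.2), (A.6) and (A.7);
- dropping the cubic term, by (A.4);
- replacing $w$ by $\widetilde w$ in the quadratic term, by (A.5);
- replacing $\bar u$ by $u_i$ and $\nabla^2\varphi$ by $\nabla^2\varphi(x_i)$ on the support of each $\chi_i$, because $r=R^{-4}$.

For $v=(\varrho,\mathbf m)$ we have

$$\tfrac12S''(u_i)[v,v]=\frac{\mathbf m\otimes\mathbf m}{\bar\rho_0(x_i)}+\tfrac12p''(\bar\rho_0(x_i))\,\varrho^2I .$$

One integration by parts shows that $\int\chi_i^2\sin^2\theta_i$ and $\int\chi_i^2\cos^2\theta_i$ both equal $\frac12+O(1/(Nr))$. Up to an error of the same order as above, $y''$ therefore equals

$$\frac{\varepsilon^2}2\sum_{i=1}^R\frac1{i^2}\Big[\frac{p''(\bar\rho_0)}2\Delta\varphi\,\cos^2\frac{N\tau_it}2+\frac{p'(\bar\rho_0)}{\bar\rho_0}\,\partial_{\mathbf e_i}^2\varphi\,\sin^2\frac{N\tau_it}2\Big]_{x=x_i}.$$

By the double-angle formulas,

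$$y''(t)=\beta(\varphi)+\frac{\varepsilon^2}4\sum_{i=1}^R\frac{Q_{\mathbf e_i}\varphi(x_i)}{i^2}\cos(N\tau_it)+O(\varepsilon^2K^{d+3}R^{-3}),$$

where $\beta$ is a linear form that does not depend on $t$. Integrate twice and use $h^2\varepsilon^2=\mu R^2$. There is then a polynomial $\gamma_2:\mathbb R\to E_K$ of degree at most two, independent of $\varphi$, such that

$$y(t)=\Big\langle\gamma_2(t)+\mu\sum_{i=1}^R\ell_i\cos(N\tau_it),\ \varphi\Big\rangle+O\big(\mu K^{d+3}/R\big).$$

Let $\gamma$ be the sum of $\gamma_2$ and the projection onto $E_K$ of the Taylor polynomial from Step 1. Taking the supremum over $\varphi$ and using (A.3) proves the lemma. ∎
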